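\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{property}{Property}
\newtheorem{remark}{Remark}
\newcommand{\PSPACE}{\mathrm{PSPACE}}
\newcommand{\FAIL}{\mathrm{FAIL}}

\title{\LARGE \bf
Essential Complexity of Failure Detection in Numerical Integration for Time-optimal Trajectory Planning Along a Specified Path}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Numerical Integration (\emph{NI}) method for time-optimal trajectory planning can fail under velocity constraints, and Shen, Zhang and Fang detect this failure by a `run-and-test' algorithm. This letter shows how little can be gained, in the worst case, by replacing that algorithm with a direct criterion. For their unicycle model, we construct one fixed $C^\infty$ path, arbitrarily close to a circular arc and with polynomial-time computable curvature, on which deciding failure is \emph{PSPACE-complete}. The inputs are the stopping point and the velocity bound, written in binary, and the bound may be exponentially close to its critical value. The optimal trajectory has only one switch point. Computing the minimum traveling time to a given number of digits is PSPACE-hard on the same path. Unless the counting hierarchy collapses, neither this time nor the critical velocity is given by a finite formula of integrals and extrema of polynomial-time computable functions. That path is not analytic. For explicit splines we give an unconditional bound: on a path of $2N$ clothoids and one circular arc, every exact polynomial failure criterion has degree at least $3^N$.
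\end{abstract}

\section{Introduction}

In decoupled motion planning, a geometric path is chosen first and a velocity profile is assigned to it afterwards. The second stage has a single scalar unknown and is regarded as the easy one. It can be solved by \emph{NI} \cite{Shin,Bobrow,Pham}, by \emph{Convex Optimization} \cite{Convex}, or by backward and forward sweeps over a grid \cite{RA,Cons19}. The sweeps take time linear in the grid size, and their convergence is studied in \cite{Spas}. On polynomial paths of Cartesian machines, individual profiles even have closed forms \cite{Timar}.

Velocity constraints require a modification of \emph{NI} \cite{Zlajpah,Shen18}. Shen, Zhang and Fang \cite{Shen} analyze what happens without it. Their Property 6 gives sufficient conditions for failure, the main one being that the trajectory $T$ computed without velocity constraints exceeds the velocity limit somewhere. They also give a necessary and sufficient test, the `run-and-test' algorithm (\emph{RT}). Both results require the profiles to be integrated. The natural improvement would be a criterion that reads the answer from the path, as one reads the maximum velocity curve from it. This letter gives lower bounds for such criteria.

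The closest earlier lower bounds come from the complexity theory of real functions \cite{KoBook}. Maximizing a polynomial-time computable function can be NP-hard and integrating it can be \#P-hard \cite{Friedman,KoBook}; linear differential equations are treated in \cite{Fono}. Solutions of Lipschitz equations are computable in polynomial space \cite{Ko83}, and Kawamura \cite{Kaw} proved that they can be PSPACE-hard. The work in \cite{KORZ} extends this to $C^1$ equations. These two constructions read digits of the state, using a right-hand side that oscillates in the state exponentially many times. They do not apply to \emph{NI}. For a unicycle, the maximum acceleration is the minimum of just two affine functions of the squared velocity, so all its flow maps are concave. Moreover, the curvature is the only function at our disposal. We know of no earlier PSPACE lower bound for this planning problem, or for scalar equations with a concave right-hand side.

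The contributions, all for the unicycle model of \cite{Shen}, are the following.
\begin{enumerate}
\item On one fixed smooth path near a circle, failure detection with binary inputs is PSPACE-complete (\emph{Property \ref{main}}). We use Kawamura's method of evaluating formulas with layered counters. The new ingredients are an encoding under which every counter instruction becomes a concave map (\emph{Property \ref{concave}}), and its realization by a curvature function.
\item On that path, the minimum traveling time is PSPACE-hard to compute to a given number of digits. Neither it nor the critical velocity has a formula in integrals and extrema, unless the counting hierarchy collapses (\emph{Property \ref{formula}}).
\item On an explicit spline with $2N+1$ pieces, exact polynomial criteria have degree at least $3^N$. Exact arithmetic tests need $\Omega(N)$ sequential rounds, which is the order achieved by running through the pieces (\emph{Property \ref{spline}}).
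\end{enumerate}
These bounds concern exact or high-precision answers. They do not limit the performance of planners at a fixed tolerance.

Section II fixes the model. Section III states the properties for smooth paths and proves the main one. Section IV treats splines, and Section V concludes.

\section{Numerical Integration}

\subsection{Time-optimal Planning for a Unicycle}

As in \cite{Shen}, a path is specified by its curvature $\kappa(s)$, where $s\in[0,s_e]$ is arc length. The angular velocity is $\kappa\dot s$. We choose the units of time and length so that both acceleration bounds equal one. With $x=\dot s^2$ and $\kappa_s=d\kappa/ds$, we have $dx/ds=2\ddot s$, and the constraints are
\begin{align}
&|\ddot s|\le 1, \qquad |\kappa\ddot s+\kappa_s x|\le 1, \label{acc}\\
&\dot s\le v, \qquad\ \ |\kappa|\dot s\le\bar\omega. \label{vel}
\end{align}
The vehicle starts with velocity $\dot s_0$ and stops at $s_e$. All our paths satisfy $0<\kappa\le1$. Then (\ref{acc}) reads $\alpha\le\ddot s\le\beta$, where
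\begin{align}
\alpha(s,x)&=\max\{-1,\,(-1-\kappa_sx)/\kappa\}, \label{alp}\\
\beta(s,x)&=\min\{1,\,(1-\kappa_sx)/\kappa\}. \label{bet}
\end{align}

\subsection{Notations}

$x_\beta$: The $\beta$-profile, which solves $dx/ds=2\beta$ forward from $x(0)=\dot s_0^2$.

$x_\alpha$: The $\alpha$-profile, which solves $dx/ds=2\alpha$ backward from $x(s_e)=0$.

$T$, $t_f$: The time-optimal trajectory under (\ref{acc}) alone, and its traveling time.

$MVC$, $MVC^*$: The least velocity at which $\alpha=\beta$ (infinite if there is none), and the curve $\min\{MVC,v,\bar\omega/\kappa\}$.

\emph{P-computable}: A function on an interval or box is P-computable if two conditions hold \cite[Lemma 2.2]{Kaw}. Its value at a rational point can be found within $2^{-q}$ in time polynomial in $q$ and the length of the point. Also, for some polynomial $\pi$, points within $2^{-\pi(q)}$ have values within $2^{-q}$. The precision $q$ is always written in unary.

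$\mathrm{CH}$: The counting hierarchy, with levels $\mathrm C_0\mathrm P=\mathrm P$ and $\mathrm C_{j+1}\mathrm P=\mathrm{PP}^{\mathrm C_j\mathrm P}$. It is contained in $\PSPACE$ (see \cite{KORZ}).

\emph{True word}: We read each $w\in\{0,1\}^n$ as a quantified Boolean formula $Q_ny_n\cdots Q_1y_1\,\varphi(y_1,\dots,y_n)$, adding dummy variables as needed. An ill-formed word is read as a false formula. Deciding whether a word is true is PSPACE-complete.

We write $a^+=\max\{a,0\}$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $n\to\infty$, and their constants are absolute unless a subscript shows a dependence.

\subsection{Numerical Integration Algorithm}

\emph{NI} integrates profiles from the two endpoints and from the switch points on $MVC^*$. These are the tangent points, the discontinuity points, and the zero-inertia points, where a coefficient of $\ddot s$ in (\ref{acc}) vanishes \cite{Shen}. In all our instances $MVC^*$ has no such point. Then \emph{NI} and \emph{RT} reduce to the following procedure.
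\begin{description}
\item[\textbf{NI-1.}] Follow $x_\beta$ until it reaches $MVC^*$ or $s=s_e$.
\item[\textbf{NI-2.}] Follow $x_\alpha$ backward. Succeed if it meets the curve of \textbf{NI-1}, and fail if it reaches $MVC^*$ first.
\end{description}

\section{Properties}

\emph{Property \ref{crit}} reduces failure to the comparison of two numbers. \emph{Properties \ref{interp}--\ref{program}} show that very simple concave maps can evaluate quantified formulas. Their proofs are in Appendices A--D. \emph{Property \ref{main}} then builds these maps into a path.

\subsection{Property of the critical velocity}

The failure part of the next statement is a special case of \cite[Property 6]{Shen}.

\begin{property}\label{crit}
Let $\kappa$ be continuous and piecewise $C^1$, with $0<\kappa\le1$ and $|\kappa_s|\bar\omega^2<1$. Suppose that $x_\beta$ and $x_\alpha$ meet at $s_c\in(0,s_e)$ before either reaches $\bar\omega^2$, and put $v_c=\sqrt{x_\beta(s_c)}$. Then $T$ consists of these two profiles, with one switch at $s_c$. For $\dot s_0<v\le\bar\omega$, the curve $MVC^*$ is the constant $v$ and has no switch point. \emph{NI} fails if $v<v_c$ and succeeds if $v>v_c$.
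\end{property}

We call $v_c$ the \emph{critical velocity}. A path on $[0,2]$ is called \emph{mild} if $\kappa$ and $\kappa_s$ are P-computable and
\[
1/2\le\kappa\le1,\qquad |\kappa_s|\le1/8 .
\]
On a mild path we take $\dot s_0=0$ and $\bar\omega=2$, and we stop the vehicle at some $s_e\in[1,2]$. Here $\alpha<0<\beta$ for $0\le x\le4$, while $x_\beta\le2s$ and $x_\alpha\le2(s_e-s)$. The two profiles are therefore strictly monotone and meet at a height of at most $s_e<4$. So \emph{Property \ref{crit}} applies, and the following problem is well defined.

\medskip
\noindent$\FAIL(\kappa)$: Given rationals $s_e\in[1,2]$ and $v\in(0,2]$ in binary, and $q$ in unary, with the promise $|v^2-v_c(s_e)^2|\ge2^{-q}$, decide whether \emph{NI} fails.
\medskip

The promise removes the unrelated difficulty of testing real numbers for equality.

\subsection{Properties of concave maps}

For $p\ge0$ and $0<\lambda\le1$, the \emph{kink} $F_{p,\lambda}$ is the map
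\begin{equation}\label{kink}
F_{p,\lambda}(\xi)=\xi-(1-\lambda)(\xi-p)^+ .
\end{equation}
It models a short stretch on which the angular constraint slows the vehicle only if its velocity exceeds a threshold. Factoring a piecewise linear map into maps with one corner is a known device for narrow neural networks \cite{Duan}. We need a version in which each factor depends on local data only.

\begin{property}\label{interp}
Let $0=a_0<\dots<a_L$ and $b_0=0$. Suppose that the slopes $\sigma_i=(b_i-b_{i-1})/(a_i-a_{i-1})$ satisfy $1=:\sigma_0\ge\sigma_1\ge\dots\ge\sigma_L>0$. Then the kinks with $p_i=b_{i-1}$ and $\lambda_i=\sigma_i/\sigma_{i-1}$, applied in the order $i=1,\dots,L$, send every $a_l$ to $b_l$.
\end{property}

For a large integer $n$, put
\begin{equation}\label{par}
\begin{gathered}
m=n+1,\quad K=8^{n+1},\quad M=2^{4n},\\
\epsilon=M^{-3},\quad B=M^{m+4}.
\end{gathered}
\end{equation}
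A \emph{state} is a vector $r=(r_0,\dots,r_m)$ of integer counters. An \emph{instruction} $I=(J,e,\theta)$ adds $e$ to $r_J$ if $r_{J-1}\ge\theta$, and does nothing otherwise. Here $1\le J\le m$, $e\in\{-1,0,1\}$ and $\theta\in\{1,2\}$. List the set $S=\{0,1,2\}^{m+1}$ in lexicographic order as $r^0=0,r^1,\dots,r^L$, where $L=3^{m+1}-1$.

Under the usual encoding $\sum_jr_jB^{-j}$, an instruction moves some groups of states and leaves their neighbors in place, which is not a concave operation in general. We therefore let the encoding bend slightly at every step. After $k$ instructions, the state $r$ is represented by
\begin{equation}\label{enc}
P_k(r)=\sum_{j=0}^m\frac{r_j}{B^j}\Bigg(1-k\epsilon\Bigg(\sum_{l<j}\frac{r_l}{M^l}+\frac{r_j}{2M^j}\Bigg)\Bigg).
\end{equation}
Positions are written in base $B$, while the bending uses the much smaller base $M$. The bending added in one step then outweighs the effect of any instruction.

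\begin{property}\label{concave}
For all large $n$, all $0\le k<K$ and every instruction $I$, the numbers
\[
a_i=P_k(r^i),\qquad b_i=P_{k+1}(Ir^i)
\]
satisfy the hypotheses of \emph{Property \ref{interp}}, and $\sigma_L\ge\exp(-M^{-2})$.
\end{property}

\begin{property}\label{program}
For all large $n$ there are kinks $F_i=F_{p_i,\lambda_i}$, $1\le i\le2^{5n}$, with $\ln(1/\lambda_i)\le2^{-8n}$, such that the orbit $\xi_0=1$, $\xi_i=F_i(\xi_{i-1})$ has the following property. Each $w\in\{0,1\}^n$ has an index $i_w\ge1$ and a number $\zeta_w\in(0,2)$ with
\begin{equation}\label{gap}
\begin{aligned}
\xi_{i_w}&\ge\zeta_w+2^{-5n^3} &&\text{if $w$ is true},\\
\xi_{i_w}&\le\zeta_w-2^{-5n^3} &&\text{if $w$ is false}.
\end{aligned}
\end{equation}
The numbers $p_i,\lambda_i,\zeta_w$ are rational. The maps $(n,i)\mapsto(p_i,\lambda_i)$ and $w\mapsto(i_w,\zeta_w)$ are computable in time polynomial in $n$.
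\end{property}

\subsection{Properties of failure detection}

\begin{property}\label{main}
For every mild path, $\FAIL(\kappa)$ is in $\PSPACE$. For every integer $l_0\ge1$ and every $\epsilon_0>0$, there is a mild path $\kappa\in C^\infty[0,2]$ such that
\begin{enumerate}
\item every derivative of $\kappa$ is P-computable,
\item $\|\kappa-1\|_{C^{l_0}}\le\epsilon_0$,
\item $\FAIL(\kappa)$ is PSPACE-hard under polynomial-time many-one reductions.
\end{enumerate}
\end{property}

\begin{proof}
We use five steps.

\emph{Step 1: To prove the upper bound.}

On a mild path, $\alpha$ and $\beta$ are P-computable and Lipschitz in $x$. As in \cite{Ko83}, Euler's method with an exponentially small step gives either profile at a given point within $2^{-q-2}$. It stores only the current point, with polynomially many digits. Both profiles are $2$-Lipschitz and $v_c^2=\max_s\min\{x_\alpha,x_\beta\}$. Scanning a grid of spacing $2^{-q-3}$ thus gives $v_c^2$ within $2^{-q-1}$ in polynomial space, which decides the instance.

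\emph{Step 2: To construct the path.}

Fix a nondecreasing $C^\infty$ function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, and whose derivatives of all orders are P-computable on $[0,1]$ \cite[Lemma 3.6]{KoBook}. Put
\[
t=\sqrt{2s},\qquad \tau=1-1/(2s).
\]
For a small rational $c>0$, let $\kappa=1$ on $[0,1/8]$ and
\begin{equation}\label{path}
\kappa(s)=1-\frac ct\,\chi(8s-1)\big(1+H(\tau)\big)
\end{equation}
elsewhere, with $H$ to be defined. For $s\ge1/4$ this is a perturbation of
\[
\kappa_0(\tau)=1-c/t=1-c\sqrt{1-\tau}.
\]
The reason for this choice is that, on $\kappa_0$, a vehicle with $x=2s$ saturates both constraints in (\ref{acc}). A tiny perturbation then decides which of them is active. Define
\begin{equation}\label{rate}
g(\tau)=\frac{ct}{\kappa_0}=\frac{d}{d\tau}\big(2\ln\kappa_0\big).
\end{equation}
For small $c$, we have $c\le g\le1$ on $[0,1/2]$.

Let $n_0$ be large, depending on $c$. For $n\ge n_0$, \emph{block} $n$ is the interval $2^{-n}\le\tau\le2^{1-n}$. Cut it into $2^{5n}$ \emph{cells} of length $2^{-6n}$, and put
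\[
\delta_n=2^{-2n^4},\quad \rho_n=2^{-6n^3},\quad R(\tau)=\tau\chi(\tau/\rho_n).
\]
Consider cell $i$, with left endpoint $a$, and take $p_i,\lambda_i$ from \emph{Property \ref{program}}. Let $\eta=(1-p_i)^+\in[0,1]$, and define $\ell\ge0$ by
\begin{equation}\label{len}
\int_a^{a+\ell}g\,d\tau=\ln(1/\lambda_i).
\end{equation}
Then $\ell\le2^{-8n}/c\le2^{-6n}/8$. On this cell, set
\begin{equation}\label{tent}
\begin{split}
H(\tau)=-\frac{\delta_n\eta}{2}\big[&R(\tau-a)-2R(\tau-a-\ell)\\
&+R(\tau-a-2\ell)\big].
\end{split}
\end{equation}
Outside the blocks, set $H=0$.

The bracket in (\ref{tent}) vanishes for $\tau\le a$ and for $\tau\ge a+2\ell+\rho_n$. Hence the cells join smoothly, and $H=0$ on the second half of every cell. On block $n$,
\begin{equation}\label{der}
H=O(\delta_n),\qquad H^{(l)}=O_l(\delta_n\rho_n^{1-l})\quad(l\ge1).
\end{equation}
For fixed $l$ these bounds are $o(2^{-n})$. By induction on $l$, the function $H$ is thus also $C^\infty$ at $\tau=0$, where all its derivatives vanish.

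The bounds (\ref{der}) do not depend on $c$ or $n_0$, so $\|\kappa-1\|_{C^l}=O_l(c)$. Fix $c$ so that $\|\kappa-1\|_{C^{l_0}}\le\min\{\epsilon_0,1/8\}$. For large $n_0$ we also have $|H|,|H'|\le1/8$, and in particular $\kappa\le1$.

To evaluate $H^{(l)}$ within $2^{-q}$, return zero outside the blocks and in all blocks with $n>q+C_l$, for a suitable constant $C_l$. Otherwise, locate the cell and compute $p_i$ and $\lambda_i$. By (\ref{rate}) and (\ref{len}), $\kappa_0(a+\ell)=\kappa_0(a)/\sqrt{\lambda_i}$, which gives $\ell$ by arithmetic and square roots. Then evaluate the derivative of (\ref{tent}) with polynomially many digits. Since $H^{(l+1)}$ is bounded, $H^{(l)}$ is Lipschitz. So every derivative of $\kappa$ is P-computable, and the path is mild.

\emph{Step 3: To derive the equations of the two profiles.}

Let $z=2s-x_\beta$ be the deficit with respect to full linear acceleration, and let $G=t(1-\kappa)$. Since $ds/dt=t$, the derivative of $G$ in $t$ is $G_t=1-\kappa-t^2\kappa_s$. Substituting $x=t^2-z$ in (\ref{bet}) gives
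\begin{equation}\label{zs}
\frac{dz}{ds}=\frac2\kappa\,(-G_t-\kappa_sz)^+ .
\end{equation}
For $s\le1/2$, the function $G=c\chi(8s-1)$ is nondecreasing. So $z=0$ there, by uniqueness of the solution. For $s\ge1/4$, the relation $d\tau/dt=2/t^3$ yields
\[
G_t=\frac{2cH'}{t^3},\quad \kappa_s=\frac{c\mu}{t^3},\quad \mu=1+H-\frac{2H'}{t^2}\ge\frac12 ,
\]
where we used that $H=0$ for $t\le1$. Thus $\kappa_s>0$, and (\ref{alp}) gives $\alpha=-1$. Therefore
\begin{equation}\label{xa}
x_\alpha(s)=2(s_e-s),\qquad s\ge1/4 .
\end{equation}
With $ds/d\tau=t^4/2$, equation (\ref{zs}) becomes
\begin{equation}\label{zt}
\frac{dz}{d\tau}=\frac{ct}{\kappa}\,(-2H'-\mu z)^+,\qquad z|_{\tau=0}=0 .
\end{equation}

\emph{Step 4: To show that the $\beta$-profile applies the kinks.}

By (\ref{zt}), $z$ is nondecreasing and grows only while $z<4|H'|$. Hence $0\le z\le4\sup_{[0,\tau]}|H'|$. On block $n$, put $y=z/\delta_n$. By (\ref{der}), $y=O(1)$ on the block. At its left end only blocks with larger indices have been passed, so there $y=O(\delta_{n+1}/\delta_n)=O(2^{-8n^3})$.

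On each cell, let $u$ equal $\eta$ on $[a,a+\ell)$, $-\eta$ on $[a+\ell,a+2\ell)$, and zero elsewhere. The function $-2H'/\delta_n$ is $O(1)$, and it equals $u$ outside three intervals of length $\rho_n$ per cell. Also $\kappa=\kappa_0+O(\delta_n)$ and $\mu=1+O(\delta_n)$. So on block $n$,
\[
\frac{dy}{d\tau}=g\,(u-y)^++h,\qquad \int|h|\,d\tau=O(\delta_n+2^{5n}\rho_n).
\]
Let $\bar y$ solve the same equation with $h=0$, starting from zero at the left end of the block. The term $g(u-y)^+$ is nonincreasing in $y$. Thus $d|y-\bar y|/d\tau\le|h|$ almost everywhere, and throughout the block
\begin{equation}\label{err}
|y-\bar y|=O\big(2^{-8n^3}+\delta_n+2^{5n}\rho_n\big)=o\big(2^{-5n^3}\big).
\end{equation}

Since $\bar y\ge0$, it changes in cell $i$ only on $[a,a+\ell)$. By (\ref{len}), the quantity $(\eta-\bar y)^+$ is multiplied there by exactly $\lambda_i$. With $\xi=1-\bar y$, this quantity equals $(\xi-p_i)^+$; if $p_i>1$, both are zero. Hence cell $i$ acts on $\xi$ as $F_i$. On the second half of that cell $z$ is constant, and (\ref{err}) gives its value:
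\begin{equation}\label{zval}
z=\delta_n\big(1-\xi_i+o(2^{-5n^3})\big).
\end{equation}

\emph{Step 5: To read the answer from the failure of NI.}

Let $w$ have length $n\ge n_0$. Let $\tau_w$ be the midpoint of cell $i_w$ of block $n$, let $s_w=1/(2-2\tau_w)$ be its path coordinate, and let $z_w$ be the deficit there. Choose the rational stopping point
\[
s_e=2s_w\in[1,2].
\]
Since $ds/d\tau\ge1/2$, the deficit is constant on $[s_w,s_w+2^{-6n-2}]$. This interval contains $s_w+z_w/4$, because $z_w=O(\delta_n)$. At that point both $x_\beta=2s-z$ and (\ref{xa}) equal $s_e-z_w/2$. So it is the switch point, and by (\ref{zval}),
\[
v_c^2=s_e-\frac{\delta_n}{2}\big(1-\xi_{i_w}+o(2^{-5n^3})\big).
\]
In polynomial time, compute a rational $v\in(0,2]$ with
\[
\Big|v^2-s_e+\frac{\delta_n}2(1-\zeta_w)\Big|\le\frac18\,\delta_n2^{-5n^3},
\]
and put $q=2n^4+5n^3+2$. For large $n_0$, (\ref{gap}) gives $v_c^2-v^2\ge2^{-q}$ if $w$ is true, and $v_c^2-v^2\le-2^{-q}$ if $w$ is false. The promise therefore holds, and by \emph{Property \ref{crit}}, \emph{NI} fails exactly when $w$ is true. The finitely many shorter words are handled by a table.
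\end{proof}

\begin{remark}
The usual difficulties of \emph{NI} are absent from these instances. There is no zero-inertia point, $T$ never touches $MVC$, and $MVC^*$ is a horizontal line. The hardness comes from changes of the active constraint \emph{within one $\beta$-profile}. These changes are not switch points in the sense of \cite{Shen}.
\end{remark}

A formula for $v_c$ could be informative even if it were slow to evaluate, so we consider formulas separately. The \emph{explicit} functions form the smallest class of functions on boxes with rational corners that contains the P-computable functions and is closed under composition, integration in one variable, and maximization in one variable. Minima and variable limits are obtained by changes of sign and substitutions.

This class is large. On a mild path, it contains the heading and the position of the vehicle. It also contains the profile along which one prescribed constraint stays active, since that profile solves a linear equation. If the angular acceleration bound is replaced by a P-computable velocity limit $V(s)$, as in models such as \cite{Cons17}, then the optimal squared rest-to-rest profile is the explicit function
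\[
\min\Big\{2s,\ 2(s_e-s),\ \min_{\sigma}\big(V(\sigma)^2+2|s-\sigma|\big)\Big\}.
\]

\begin{property}\label{formula}
For the path constructed in \emph{Property \ref{main}}, consider $v_c$ and $t_f$ as functions of $s_e\in[1,2]$.
\begin{enumerate}
\item Computing either function within $2^{-q}$ is PSPACE-hard under polynomial-time Turing reductions.
\item If either function is explicit, then $\PSPACE=\mathrm{CH}=\mathrm C_j\mathrm P$ for some $j$.
\end{enumerate}
\end{property}

The proof is in Appendix E. The statement about $t_f$ involves neither velocity constraints nor \emph{NI}. It applies to every method that solves the planning problem (\ref{acc}).

\section{Results on Clothoid Splines}

The path of Section III has infinitely many cells, and its consequences for algorithms rest on complexity assumptions. This section gives unconditional bounds for exact criteria on a finite spline.

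\subsection{Model}

Let $N\ge1$ and $X_i=6N+4i$ for $0\le i<N$. On $[2i,2i+2]$, define
\begin{equation}\label{teeth}
\kappa(s)=\frac12+\frac{1-|s-2i-1|}{2X_i}.
\end{equation}
On $[2N,s_e]$, with $s_e=7N$, let $\kappa=1/2$. This path has continuous curvature and consists of $2N$ clothoids and one circular arc. Its curvature data are rationals with $O(\log N)$ digits. Take $\bar\omega^2=11N$. The inputs are $\dot s_0^2$ and $v^2$, in the box
\begin{equation}\label{box}
6N-1<\dot s_0^2<6N,\qquad 10N-1<v^2<10N .
\end{equation}
A failure criterion is \emph{exact} if it is correct on (\ref{box}) whenever $v\ne v_c$.

\subsection{Results}

\begin{property}\label{spline}
On this path $T$ has one switch point, and $v_c^2=10N-z_N/2$, where $z_0=6N-\dot s_0^2$ and
\begin{equation}\label{cubic}
z_{i+1}=2-X_i+\frac{(X_i+z_i/3)^3}{(X_i+1)^2}.
\end{equation}
Consequently:
\begin{enumerate}
\item Every exact criterion that is a finite Boolean combination of polynomial sign conditions in $(\dot s_0^2,v^2)$ uses a polynomial of degree at least $3^N$.
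\item Every exact test that uses real constants, $+,-,\times,\div$ and sign tests needs at least $N\log_23$ rounds in the worst case, with any finite number of processors.
\item For some rational $\dot s_0^2$ with $O(\log N)$ digits, the reduced denominator of $v_c^2$ has more than $3^N$ decimal digits.
\end{enumerate}
\end{property}

The proof is in Appendix F. Evaluating (\ref{cubic}) amounts to running the $\beta$-profile through the pieces in closed form, and it takes $O(N)$ operations. So the order in part 2 is attained by running and testing.

For illustration, take $N=1$ and $\dot s_0^2=11/2$. Then $z_1=8317/10584$ and $v_c^2\approx9.6071$.

\emph{Case 1:} For $v=3.10$, we have $v^2=9.61>v_c^2$. The profiles meet at $s_c\approx2.196$, and \emph{NI} succeeds.

\emph{Case 2:} For $v=3.09$, the $\beta$-profile reaches $MVC^*$ at $s\approx2.167$ and the $\alpha$-profile reaches it at $s\approx2.226$. The interval between them is left uncovered, and \emph{NI} fails.

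\section{Conclusion}

For a unicycle on a fixed smooth path near a circle, deciding the failure of \emph{NI} from high-precision inputs can be as hard as any polynomial-space computation. Step-by-step integration already works in polynomial space on mild paths. It cannot be replaced there by a test polynomial in the number of digits unless $\mathrm P=\PSPACE$, nor by a formula for the critical velocity in integrals and extrema unless the counting hierarchy collapses. On clothoid splines, exact polynomial criteria can require exponential degree. All these examples have a single switch point, so a better search for switch points does not avoid them.

\section*{Appendix}

\subsection{Proof of Property \ref{crit}}

\begin{proof}
By (\ref{alp}) and (\ref{bet}), $\alpha<0<\beta$ for $0\le x\le\bar\omega^2$. So the concatenation of $x_\beta$ and $x_\alpha$ satisfies (\ref{acc}). By the comparison theorem, every profile satisfying (\ref{acc}) and the boundary conditions lies below $x_\beta$ on $[0,s_c]$ and below $x_\alpha$ on $[s_c,s_e]$. The concatenation is therefore $T$.

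Since $MVC>\bar\omega\ge v$ and $\bar\omega/\kappa\ge v$, we have $MVC^*\equiv v$. This curve is continuous. It has no tangent point because $\alpha<\beta$, and no zero-inertia point because $\kappa>0$. Below $\bar\omega^2$, the profile $x_\beta$ strictly increases in $s$ and $x_\alpha$ strictly decreases. If $v>v_c$, they meet below $MVC^*$. If $v<v_c$, both reach $MVC^*$ before $s_c$, from opposite sides.
\end{proof}

\subsection{Proof of Property \ref{interp}}

\begin{proof}
We claim that the composition of the first $i$ kinks sends $a_l$ to $b_l$ for $l\le i$, and is affine with slope $\sigma_i$ on $[a_i,\infty)$. This holds for $i=0$. Kink $i+1$ fixes all values up to $b_i$, and it changes the slope of the composition on $[a_i,\infty)$ to $\sigma_{i+1}$. So $a_{i+1}$ is sent to $b_i+\sigma_{i+1}(a_{i+1}-a_i)=b_{i+1}$, and the claim follows by induction.
\end{proof}

\subsection{Proof of Property \ref{concave}}

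\begin{proof}
Call a pair $r,r'\in\{-1,\dots,3\}^{m+1}$ a \emph{step of level $j$} if $r'_l=r_l$ for $l<j$ and $r'_j=r_j+1$. Its \emph{label} is
\[
\gamma=\sum_{l<j}r_lM^{-l}+\big(r_j+\tfrac12\big)M^{-j},\qquad|\gamma|\le4 .
\]
In the difference of the two encodings (\ref{enc}), the terms before $j$ cancel and the terms after $j$ contribute $O(B^{-j-1})$. So for $0\le k\le K$,
\begin{equation}\label{step}
P_k(r')-P_k(r)=B^{-j}\big(1-k\epsilon\gamma+O(1/B)\big)>0 .
\end{equation}
The error term is absent if $j=m$.

\emph{Labels increase.} Each pair $(r^{i-1},r^i)$ is a step, whose level and label we denote by $j_i$ and $\gamma_i$. For $1\le i<L$ and $j=\min\{j_i,j_{i+1}\}$, we claim that
\begin{equation}\label{labels}
\gamma_{i+1}-\gamma_i\ge M^{-j}/4 .
\end{equation}
Put $W=\sum_{l=0}^m r^i_lM^{-l}$. The digits of $r^i$ after position $j_i$ are all $0$, and its digits after position $j_{i+1}$ are all $2$. Hence
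\begin{align*}
\gamma_i&=W-M^{-j_i}/2,\\
\gamma_{i+1}&\ge W+\Big(\frac12-\frac2{M-1}\Big)M^{-j_{i+1}},
\end{align*}
which gives (\ref{labels}).

\emph{Effect of an instruction.} Let $I=(J,e,\theta)$, and let $(r,r')$ be a step in $S$. If its level is less than $J$, then $I$ changes no digit up to that level. Otherwise $r_{J-1}=r'_{J-1}$, so $I$ adds the same amount to $r_J$ and $r'_J$. In both cases $(Ir,Ir')$ is a step of the same level. The image of step $i$ thus has label $\gamma_i+\Delta_i$, where
\[
\Delta_i=\begin{cases}eM^{-J}&\text{if } j_i\ge J \text{ and } r^i_{J-1}\ge\theta,\\ 0&\text{otherwise.}\end{cases}
\]
Let again $j=\min\{j_i,j_{i+1}\}$. If $j\ge J$, then $r^i$ and $r^{i+1}$ share digit $J-1$, so $\Delta_i=\Delta_{i+1}$. If $j<J$, then $M^{-J}\le M^{-j-1}$. Either way,
\begin{equation}\label{shift}
|\Delta_{i+1}-\Delta_i|\le M^{-j-1}.
\end{equation}

\emph{Slopes decrease.} By (\ref{step}), both $(a_i)$ and $(b_i)$ are increasing, and
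\begin{align*}
\ln\sigma_i&=f(\gamma_i,\Delta_i)+O(1/B),\\
f(\gamma,\Delta)&=\ln\big(1-(k+1)\epsilon(\gamma+\Delta)\big)-\ln(1-k\epsilon\gamma).
\end{align*}
By (\ref{par}), $K/M\to0$ and $K^2\epsilon\to0$. So for $|\gamma|\le4$, $|\Delta|\le1$ and large $n$,
\[
\frac{\partial f}{\partial\gamma}=-\epsilon+O(K^2\epsilon^2)\le-\frac\epsilon2,
\qquad \Big|\frac{\partial f}{\partial\Delta}\Big|\le2K\epsilon .
\]
Also $1/B=\epsilon M^{-m-1}\le\epsilon M^{-j-1}$. With (\ref{labels}) and (\ref{shift}), we obtain
\[
\ln\frac{\sigma_{i+1}}{\sigma_i}\le-\epsilon M^{-j}\Big(\frac18-\frac{2K}M-O\Big(\frac1M\Big)\Big)<0 .
\]

\emph{End conditions.} Since $\theta\ge1$, the instruction fixes $r^0=0$, so $a_0=b_0=0$. The first step has level $m$, with $\gamma_1=M^{-m}/2$ and $\Delta_1=0$. Thus
\[
\sigma_1=\frac{1-(k+1)\epsilon\gamma_1}{1-k\epsilon\gamma_1}<1 .
\]
Finally, $|\ln\sigma_L|=O(K\epsilon+1/B)=o(M^{-2})$.
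\end{proof}

\subsection{Proof of Property \ref{program}}

\begin{proof}
The following counter program adapts \cite[Lemma 4.7]{Kaw}. Fix $w$. Let $\theta_j=1$ if $Q_j=\exists$, and $\theta_j=2$ if $Q_j=\forall$. For an assignment $Y$ to $y_{j+1},\dots,y_n$ and $e=\pm1$, we define a list of instructions $E_j(Y,e)$. The list $E_0(Y,e)$ is the single instruction $(1,e\varphi(Y),1)$. For $j\ge1$, the list $E_j(Y,e)$ is
\begin{gather*}
E_{j-1}(0Y,1),\quad E_{j-1}(1Y,1),\quad (j+1,e,\theta_j),\\
E_{j-1}(0Y,-1),\quad E_{j-1}(1Y,-1).
\end{gather*}
Its length is $(4^{j+1}-1)/3$.

Suppose that initially $r_0=1$ and $r_1=\dots=r_j=0$. We claim that $E_j(Y,e)$ adds to $r_{j+1}$, in one instruction, $e$ times the truth value of $Q_jy_j\cdots Q_1y_1\varphi$ at $Y$. Meanwhile it keeps $r_1,\dots,r_j$ in $\{0,1,2\}$, returns them to zero, and changes no other counter. The case $j=0$ is immediate. For $j\ge1$, the first two calls put the number of true branches in $r_j$. The middle instruction applies the quantifier, and the last two calls clear $r_j$. This proves the claim by induction.

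Starting from $(1,0,\dots,0)$, run $E_n(\emptyset,1)$ and then $E_n(\emptyset,-1)$ for each $w\in\{0,1\}^n$ in lexicographic order. This program has fewer than $K$ instructions, and its state stays in $S$. Let $k_w$ be the time at which the first list for $w$ ends. The state at that time is $(1,0,\dots,0,1)$ if $w$ is true, and $(1,0,\dots,0,0)$ otherwise.

Replace each instruction by the $L$ kinks supplied by \emph{Properties \ref{interp}} and \emph{\ref{concave}}. They send $P_k(r)$ to $P_{k+1}(Ir)$ for every $r\in S$, and each has $\lambda\ge\sigma_L\ge\exp(-2^{-8n})$. There are at most $8^{n+1}3^{n+2}\le2^{5n}$ kinks for large $n$, and we pad the sequence with $F_{1,1}$. Since $P_0(1,0,\dots,0)=1$, the value $\xi_{kL}$ is $P_k$ of the state at time $k$.

Put $i_w=k_wL$, and let $\zeta_w$ be the mean of the values of $P_{k_w}$ at the two possible states. By (\ref{step}), the value for a true word exceeds the other by at least $B^{-m}/2$. Since $\log_2B^m=4n(n+1)(n+5)$, this gives (\ref{gap}) for large $n$.

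Any given instruction is found by descending the recursion, whose lengths are known, and evaluating $\varphi$ at most once. The state $r^i$ is the ternary expansion of $i$. The parameters of a kink involve at most three consecutive states and six values of (\ref{enc}), each with $O(n^3)$ digits. So all the data are computable in polynomial time, without running the program.
\end{proof}

\subsection{Proof of Property \ref{formula}}

\begin{proof}
An approximation of $v_c$ to $q+O(1)$ digits decides $\FAIL(\kappa)$, so $v_c$ is PSPACE-hard.

For $s_e\ge1$ we have $x_\beta(1/2)=1\le x_\alpha(1/2)$. Hence $s_c\ge1/2$ and $v_c\ge1$. By (\ref{xa}), $v_c^2=x_\beta(s_c)=2(s_e-s_c)$. The profile $x_\beta$ is $C^1$ with slope in $(0,2]$. So $s_c$ is a $C^1$ function of $s_e$, and $1/v_c$ is Lipschitz. Differentiate
\[
t_f=\int_0^{s_c}\frac{ds}{\sqrt{x_\beta(s)}}+\sqrt{2(s_e-s_c)}
\]
with respect to $s_e$. The terms containing $ds_c/ds_e$ cancel, which leaves $dt_f/ds_e=1/v_c$. A difference quotient with step $2^{-q}$, formed from values of $t_f$ with error $2^{-2q}$, gives $1/v_c$ within $O(2^{-q})$. This proves part 1.

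For part 2, we show by induction that every explicit function is P-computable relative to an oracle $A$ in some level of $\mathrm{CH}$. Composition preserves this property. Integration and maximization preserve the polynomial modulus of continuity. By that modulus, they can be replaced, within $2^{-q}$, by a Riemann sum or a maximum over exponentially many grid values, each rounded to polynomially many digits. Such a sum or maximum is computable in polynomial time with an oracle in $\mathrm{PP}^A$, which lies one level higher.

If $v_c$ or $t_f$ is explicit, part 1 now gives $\PSPACE\subseteq\mathrm P^A\subseteq\mathrm C_j\mathrm P$ for some $j$. The reverse inclusion always holds.
\end{proof}

\subsection{Proof of Property \ref{spline}}

\begin{proof}
Let $z=6N+2s-x_\beta$ and $z_i=z(2i)$. We prove (\ref{cubic}) together with $0<z_i<1+i/N$, which holds for $i=0$.

Write $s=2i+\sigma$ with $0\le\sigma\le1$, so that $\kappa=(X_i+\sigma)/(2X_i)$. While $\ddot s=1$, we have $x=X_i-z_i+2\sigma$, and the angular acceleration is
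\[
\kappa+\kappa_sx=1+\frac{3\sigma-z_i}{2X_i}.
\]
So $\beta=1$ up to $\sigma=z_i/3<1$. From there to $\sigma=1$,
\[
x_\beta=2X_i-\frac{(X_i+z_i/3)^3}{(X_i+\sigma)^2}.
\]
Indeed, this function has the correct initial value. It satisfies $\kappa\ddot s+\kappa_sx=1$, with
\[
\ddot s=\Big(\frac{X_i+z_i/3}{X_i+\sigma}\Big)^3\le1 .
\]
On $[2i+1,2i+2]$ we have $\kappa_s<0$, so $\beta=1$ and $z$ is constant. This gives (\ref{cubic}). Moreover,
\[
0\le z_{i+1}-z_i\le2\Big(1-\frac{X_i^3}{(X_i+1)^3}\Big)\le\frac6{X_i+1}<\frac1N ,
\]
which completes the induction.

On the circular arc, $\beta=1$ and $\alpha=-1$. The profiles meet at $s_c=2N+z_N/4$, at the height $v_c^2=10N-z_N/2<\bar\omega^2$. Since $|\kappa_s|\bar\omega^2\le11/12$, \emph{Property \ref{crit}} applies. By (\ref{cubic}), $v_c^2=\Psi(\dot s_0^2)$ for a polynomial $\Psi$ of degree $3^N$. Its graph over $(6N-1,6N)$ lies in (\ref{box}), because $0<z_N<2$.

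\emph{Part 1.} Both outcomes occur near every point of this graph. So at every such point, some nonzero polynomial of the criterion vanishes. One of these polynomials, say $D$, vanishes at infinitely many points of the graph. Then $D(\dot s_0^2,\Psi(\dot s_0^2))$ is identically zero. Hence $v^2-\Psi(\dot s_0^2)$ divides $D$, and $\deg D\ge3^N$.

\emph{Part 2.} We use Kung's degree argument \cite{Kung}. One round of arithmetic at most doubles the largest degree of a numerator or denominator. A test with $d$ rounds and finitely many processors has finitely many branches. It therefore gives a criterion as in part 1, with degrees at most $2^d$. Thus $2^d\ge3^N$.

\emph{Part 3.} By Bertrand's postulate there is a prime $p$ with $10N<p<20N$. Take $z_0=1/p$. The prime $p$ divides neither $3$ nor any $X_i+1$. So (\ref{cubic}) triples the exponent of $p$ in the reduced denominator at each step. The denominator of $v_c^2$ is thus divisible by $p^{3^N}>10^{3^N}$.
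\end{proof}

\begin{thebibliography}{99}

\bibitem{Shin} K. Shin and N. McKay, ``Minimum-time control of robotic manipulators with geometric path constraints,'' \emph{IEEE Transactions on Automatic Control}, vol. 30, no. 6, pp. 531--541, 1985.

\bibitem{Bobrow} J. Bobrow, S. Dubowsky and J. Gibson, ``Time-optimal control of robotic manipulators along specified paths,'' \emph{International Journal of Robotics Research}, vol. 4, no. 3, pp. 3--17, 1985.

\bibitem{Pham} Q.-C. Pham, ``A general, fast, and robust implementation of the time-optimal path parameterization algorithm,'' \emph{IEEE Transactions on Robotics}, vol. 30, no. 6, pp. 1533--1540, 2014.

\bibitem{Convex} D. Verscheure, B. Demeulenaere, J. Swevers, J. De Schutter and M. Diehl, ``Time-optimal path tracking for robots: A convex optimization approach,'' \emph{IEEE Transactions on Automatic Control}, vol. 54, no. 10, pp. 2318--2327, 2009.

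\bibitem{RA} H. Pham and Q.-C. Pham, ``A new approach to time-optimal path parameterization based on reachability analysis,'' \emph{IEEE Transactions on Robotics}, vol. 34, no. 3, pp. 645--659, 2018.

\bibitem{Cons19} L. Consolini, M. Locatelli, A. Minari, \'A. Nagy and I. Vajk, ``A fast speed planning algorithm for robotic manipulators,'' arXiv:1802.03294, 2018.

\bibitem{Spas} I. Spasojevic, V. Murali and S. Karaman, ``Asymptotic optimality of a time optimal path parametrization algorithm,'' arXiv:1904.04968, 2019.

\bibitem{Timar} S. Timar, R. Farouki, T. Smith and C. Boyadjieff, ``Algorithms for time-optimal control of CNC machines along curved tool paths,'' \emph{Robotics and Computer-Integrated Manufacturing}, vol. 21, no. 1, pp. 37--53, 2005.

\bibitem{Zlajpah} L. \v{Z}lajpah, ``On time optimal path control of manipulators with bounded joint velocities and torques,'' \emph{Proceedings of the IEEE International Conference on Robotics and Automation}, pp. 1572--1577, 1996.

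\bibitem{Shen18} P. Shen, X. Zhang and Y. Fang, ``Complete and time-optimal path-constrained trajectory planning with torque and velocity constraints: Theory and applications,'' \emph{IEEE/ASME Transactions on Mechatronics}, vol. 23, no. 2, pp. 735--746, 2018.

\bibitem{Shen} P. Shen, X. Zhang and Y. Fang, ``Essential properties of numerical integration for time-optimal trajectory planning along a specified path,'' arXiv:1610.02881, 2016.

\bibitem{KoBook} K.-I. Ko, \emph{Complexity Theory of Real Functions}. Birkh\"auser, 1991.

\bibitem{Friedman} H. Friedman, ``The computational complexity of maximization and integration,'' \emph{Advances in Mathematics}, vol. 53, no. 1, pp. 80--98, 1984.

\bibitem{Fono} A. Fono, N. Wedlich, H. Boche and G. Kutyniok, ``Complexity theory meets ordinary differential equations,'' arXiv:2604.09790, 2026.

\bibitem{Ko83} K.-I. Ko, ``On the computational complexity of ordinary differential equations,'' \emph{Information and Control}, vol. 58, pp. 157--194, 1983.

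\bibitem{Kaw} A. Kawamura, ``Lipschitz continuous ordinary differential equations are polynomial-space complete,'' \emph{Computational Complexity}, vol. 19, no. 2, pp. 305--332, 2010.

\bibitem{KORZ} A. Kawamura, H. Ota, C. R\"osnick and M. Ziegler, ``Computational complexity of smooth differential equations,'' \emph{Logical Methods in Computer Science}, vol. 10, no. 1, 2014.

\bibitem{Duan} Y. Duan, L. Li, G. Ji and Y. Cai, ``Vanilla feedforward neural networks as a discretization of dynamical systems,'' \emph{Journal of Scientific Computing}, 2024.

\bibitem{Cons17} L. Consolini, M. Locatelli, A. Minari and A. Piazzi, ``An optimal complexity algorithm for minimum-time velocity planning,'' \emph{Systems \& Control Letters}, vol. 103, pp. 50--57, 2017.

\bibitem{Kung} H. T. Kung, ``New algorithms and lower bounds for the parallel evaluation of certain rational expressions and recurrences,'' \emph{Journal of the ACM}, vol. 23, no. 2, pp. 252--261, 1976.

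\end{thebibliography}
\end{document}
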